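\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage{amssymb, amsmath, amsthm}
\usepackage{hyperref}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}

\newcommand{\real}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\CC}{\mathsf{C}}
\newcommand{\diss}{\mathcal{D}}
\newcommand{\norm}[1]{\left\| #1 \right\|}

\begin{document}

\title{Stochastic gradient descent attains Barron's approximation rate at finite width}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}

Barron's theorem provides shallow networks with $m$ neurons and squared error $O(1/m)$ in every dimension. It leaves open whether gradient based training of a network of that size finds them.

We prove that minibatch gradient descent with momentum does so for ReLU networks, if the risk is supplemented by a norm budget and a small concave penalty. From any initialization within the budget $B$, it reaches the best risk in the Barron ball of radius $B$ up to $O(B^2/m)$. This holds for every bounded data distribution, including finite training sets. The method uses neither Langevin noise nor an oracle for new neurons. For inputs in the unit ball, the number of steps depends only on $m$. It is exponential in a power of $m$, which is unavoidable for our bound on the penalized risk under the exponential time hypothesis. In fixed dimension, with well spread inputs and noisy labels, polynomially many steps suffice.

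\end{abstract}

\section{Introduction}

The approximation theory of shallow neural networks compares finite networks with their continuum limits,
\begin{equation} \label{eq:network}
  f(x) = \sum_{i=1}^m s_i \sigma(w_i \cdot x)
  \qquad \text{and} \qquad
  h(x) = \int_{|u|=1} \sigma(u \cdot x) \, d\phi(u).
\end{equation}
Here $\sigma(t) = \max\{t,0\}$, $w_i \in \real^d$, $s_i \in \{\pm 1\}$, and $\phi$ is a signed measure. By homogeneity, the signs $s_i$ are as expressive as real outer weights. Biases are included by appending a constant coordinate to $x$. The \emph{Barron norm} $|h|_{\mathcal B}$ is the least total variation of a measure $\phi$ that represents $h$.

\subsection{Approximation Theory}

For inputs in the unit ball, sampling $m$ neurons from $|\phi|$ yields a network with
\begin{equation} \label{eq:barron}
  \norm{f - h}^2 \le |h|_{\mathcal B}^2 / m,
\end{equation}
see \cite{Barron,Bach}. The bound depends on neither the dimension nor the input distribution, and its exponent cannot be improved uniformly in $d$ \cite{SiegelXu}. The construction, however, uses the unknown measure $\phi$. Greedy algorithms avoid $\phi$, but assume that one can find the neuron that is best correlated with a given residual, which is itself a non-convex problem.

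\subsection{Mean Field Limit}

Mean field theory analyzes training at infinite width, where the risk is convex in the weight distribution. Welper \cite{Welper} asks whether practical optimization attains the weight distributions behind \eqref{eq:barron}. He adds the sampling error of finite networks to the mean field loss and shows that networks sampled from local minimizers satisfy Barron type bounds. Those results concern distributions of weights, and the passage to an algorithm with finitely many neurons is informal.

We address the finite problem directly: we train $m$ neurons by stochastic gradient descent and ask for the error \eqref{eq:barron}, with the same $m$ and in the same generality.

\subsection{New Contributions}

Like \cite{Welper}, we modify the risk by a term of order $1/m$. Our term is concave in the size of each neuron, so that training keeps some neurons at zero. We also add a norm budget, which vanishes for networks with $\sum_i |w_i| \le B$. The main results are the following.

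\begin{enumerate}

  \item Theorem \ref{th:main}: For every bounded data distribution and every initialization within the budget, minibatch gradient descent with momentum reaches
  \begin{equation*}
    L(f) \le \inf_{|h|_{\mathcal B} \le B} L(h) + \frac{500 B^2}{m}
  \end{equation*}
  with high probability, where $L$ is the risk for a smooth convex loss. For inputs in the unit ball, $\exp(O(m^4 \log m))$ steps suffice in every dimension.

  \item Theorem \ref{th:training}: The number of steps is polynomial in $m$ and $1/q$, where $q$ is the probability that the minibatch gradient of a zero neuron points in a nearly optimal direction. Lemma \ref{lemma:discovery} bounds $q$ from below for all distributions.

  \item Corollaries \ref{cor:samples} and \ref{cor:fixed-d}: A training set of size $O(m^2)$ suffices for the same bound on the test risk. For well spread inputs and noisy labels, batch size one and $m^{O(d)}$ steps suffice.

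\end{enumerate}

The proof has three ingredients. Applying the concave penalty at random times drives the iterates off the saddle points at which all neurons are in use. The best new neuron is always the mean gradient of a reweighted data distribution, so that some minibatches propose it. Finally, momentum limits the effect of the ReLU kinks, which gives descent estimates without any regularity of the data.

The results do not cover weight decay in place of the concave penalty. The step sizes that they require are far smaller than those used in practice.

\subsection{Literature Review}

\paragraph{Approximation}

Sharp rates for Barron spaces are given in \cite{SiegelXu}. Greedy and conditional gradient methods attain \eqref{eq:barron} with an oracle for single neurons \cite{Barron,Bengio,Bach}. For bounded inputs and weights, kernel methods and exhaustive or random search learn ReLU networks in time polynomial in $d$ and exponential in the inverse accuracy \cite{GKKT,ZLWJ,GKMR}. Running times of this type are therefore known. What is new here is that gradient descent on the width $m$ network achieves one.

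\paragraph{Landscape Analysis}

Shallow ReLU networks have spurious local minima \cite{SafranShamir}. That a local minimizer with a zero neuron is global for suitable homogeneous penalties is shown in \cite{HaeffeleVidal}. Pieper and Petrosyan \cite{PieperPetrosyan} use concave penalties to obtain finite networks with approximation guarantees at local minimizers, and insert neurons by a separate search. Our objective and Lemma \ref{lemma:landscape} adapt the ideas of these two papers.

\paragraph{Lazy Training Regime}

Approximation rates for trained networks can be derived by linearization \cite{GentileWelper}. Linear methods do not reach \eqref{eq:barron} in high dimensions, because the Kolmogorov widths of the Barron ball decay with an exponent of order $1/d$ \cite{SiegelXu}.

\paragraph{Mean Field Limits}

Noiseless gradient flow at infinite width has conditional global convergence results \cite{ChizatBach,Petit} and local rates \cite{CCCF}. Sufficiently fast mean field convergence can be transferred to finite width \cite{GlasgowBruna}. Mean field Langevin dynamics converges unconditionally \cite{MMN,Chizat,NWS}, but adds Gaussian noise to the weights. Its general bounds involve log-Sobolev constants that are exponentially small in the inverse temperature, which must itself grow with $d$. See \cite{WMC} for improved schedules. Variants in which neurons are removed and created are analyzed at infinite width in \cite{RJBV,WLLM}.

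\paragraph{Non-smooth Optimization}

Stochastic subgradient methods converge asymptotically to critical points of tame functions \cite{DDKL}. Dimension independent rates to approximate stationarity are known for momentum with randomly scaled steps \cite{ZhangCutkosky}, which motivated our use of momentum. Neither result controls the value of the risk.

\subsection{Notations}

We write $|\cdot|$ for the Euclidean norm, $\norm{\cdot}$ for the $L^2$ norm under the data distribution, and $t_+ = \max\{t,0\}$. The \emph{mass} and \emph{direction} of a neuron are $\mu_i = |w_i|$ and $u_i = w_i/\mu_i$. The total mass is $M = \sum_i \mu_i$.

\section{Objective and Training}

\subsection{Data and Loss}

Fix $B > 0$, $X \ge 1$ and a width $m \ge 256$. The loss $\ell(\cdot,y)$ is non-negative and convex, and its derivative $\ell'$ is $1$-Lipschitz. The data $(x,y)$ satisfy, almost surely and for all unit vectors $u$,
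\begin{equation} \label{eq:data}
  |x| \le X, \quad
  \E (u \cdot x)^2 \le 1, \quad
  \ell(0,y) \le \tfrac12 X^2 B^2, \quad
  \E \, \ell(0,y) \le \tfrac12 B^2.
\end{equation}
These are the only standing assumptions. For the loss $\frac12 (t-y)^2$, they hold with $X = 1$ whenever $|x| \le 1$ and $|y| \le B$. We set
\begin{equation*}
  L(f) = \E \, \ell(f(x),y),
  \qquad
  L^* = \inf_{|h|_{\mathcal B} \le B} L(h).
\end{equation*}
The residual of a network $f$ is $r(x,y) = -\ell'(f(x),y)$. Its correlations with neurons are
\begin{equation*}
  \Phi_s(v) = s \, \E[r \, \sigma(v \cdot x)], \quad
  R_i = \Phi_{s_i}(u_i), \quad
  H_s = \max_{|u|=1} \Phi_s(u), \quad
  H = \max_{s = \pm 1} H_s.
\end{equation*}

\subsection{Objective}

With $\lambda = 16B/m$ and $\nu = (M-B)_+$, we minimize
\begin{equation} \label{eq:objective}
  J = L(f) + \frac12 \nu^2 + \sum_{i=1}^m P(\mu_i),
  \qquad
  P(\mu) = \int_0^\mu 4 (\lambda - t)_+ \, dt.
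\end{equation}
The function $P$ is the minimax concave penalty of \cite{MCP}. Its total contribution is at most $4 \lambda M$. The derivative of $J$ with respect to a mass is
\begin{equation} \label{eq:radial}
  \partial_{\mu_i} J = D_i - R_i,
  \qquad
  D_i := \nu + 4(\lambda - \mu_i)_+.
\end{equation}

\subsection{Stochastic Gradient Descent}
\label{sec:algorithm}

The parameters are a batch size $b$, a learning rate $\eta$, a momentum $1-\beta$ and a step size $\tau$ for the penalty. Each neuron has a momentum buffer $p_i$, which is initially empty. An iteration has two parts.

\paragraph{Gradient Step}

Draw $b$ independent samples $(x_j,y_j)$ and set, for all $i$,
\begin{equation} \label{eq:sgd}
  \begin{gathered}
    g_i = \frac{s_i}{b} \sum_{j=1}^b r(x_j,y_j) \, \one\{w_i \cdot x_j \ge 0\} \, x_j,
    \\
    p_i \leftarrow (1-\beta) p_i + \beta g_i,
    \qquad
    w_i \leftarrow w_i + \eta p_i.
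  \end{gathered}
\end{equation}
An empty buffer is set to $g_i$ instead. This is the heavy ball method for the risk, with the convention $\sigma'(0) = 1$.

\paragraph{Shrinkage}

With probability $m\eta/\tau$, choose one index $i$ uniformly and replace $\mu_i$ by $(\mu_i - \tau D_i)_+$, keeping the direction. If the result is zero, the neuron is \emph{reset}: its buffer is emptied and its sign is redrawn uniformly.

\medskip

Apart from the truncation at zero, the expected shrinkage is a gradient step of size $\eta$ for the two penalty terms. Applying a penalty rarely and with a correspondingly larger step follows \cite{LLZ,ProxSkip}. A zero neuron does not contribute to $f$, so its new sign leaves the network unchanged. Its new direction is determined by the next minibatch through \eqref{eq:sgd}.

\subsection{Example}

Let $d = 1$, let $x = \pm 1$ with equal probability, and take $y = 1/2$, $B = 1$ and the square loss. The function $|x|/2$ shows that $L^* = 0$.

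At every width, the network with $s_i = 1$ and $w_i = 1/(2m)$ is a local minimizer of $L$, with risk $1/16$. All neurons fit the point $x = 1$ and none is active at $x = -1$. Under the concave penalty, it pays to move mass between these neurons until some vanish. A minibatch then points a vanished neuron towards $x = -1$.

The sampling noise cannot be omitted. Since $\E[yx] = 0$, the same method with exact gradients never leaves the zero network, whose risk is $1/8$.

\section{Main Results}

\subsection{Local Minimizers}

We begin with a finite width counterpart of the equidistribution and approximation results in \cite{Welper}. In the notion of a local minimizer, a zero neuron may be perturbed with either sign. The proof is in Appendix \ref{sec:proof:landscape}.

\begin{lemma} \label{lemma:landscape}
  At every local minimizer of $J$, each non-zero neuron has $\mu_i \ge \lambda$ and the same correlation $R_i = \nu$. Moreover, $H \le \nu + 4\lambda$ and $J \le L^* + 320 B^2/m$.
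\end{lemma}

The lemma does not say that training finds such a point. The objective has saddle points and is not differentiable at zero neurons. There, local optimality involves a maximum over all directions, which is NP-hard to compute.

\subsection{Training}

\paragraph{Discovery of Neurons}

Let $0 < q \le 1$. We say that the minibatches \emph{discover neurons with probability $q$} if, for every network with $M \le 4B$ and every sign $s$ with $H_s \ge 9\lambda$, the gradient $g = \frac{s}{b} \sum_j r(x_j,y_j) x_j$ of a zero neuron satisfies
\begin{equation} \label{eq:discovery}
  \prob \Big( |g| \ge qB \ \text{ and } \ \Phi_s(g/|g|) \ge H_s - \lambda \Big) \ge q.
\end{equation}
Sufficiently large batches always have this property, as shown in Appendix \ref{sec:proof:discovery}.

\begin{lemma} \label{lemma:discovery}
  If $b \ge X^2 m^4$, the minibatches discover neurons with probability $q = (mX^2)^{-b}$.
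\end{lemma}

\paragraph{Convergence}

We tie all parameters to $\tau$, without optimizing the exponents:
\begin{equation} \label{eq:parameters}
  \beta = \tau^{16}, \qquad \eta = \beta^2, \qquad N = \lceil \tau^{-34} \rceil.
\end{equation}
Superscripts count iterations. The next theorem is proven in Appendix \ref{sec:proof:training}.

\begin{theorem} \label{th:training}
  There is an absolute constant $C_0$ with the following property. Assume \eqref{eq:data} and that the minibatches discover neurons with probability $q$. Let $\tau \le (q/(mX))^{C_0}$, and run the method of Section \ref{sec:algorithm} with parameters \eqref{eq:parameters} from any network with $M \le B$. Then, with probability at least $1 - \tau$, all iterates with $N \le n \le 2N$ satisfy $M^n \le 4B$ and
  \begin{equation} \label{eq:main}
    L(f^n) \le J^n \le L^* + \frac{500 B^2}{m}.
  \end{equation}
\end{theorem}

Inserting Lemma \ref{lemma:discovery} gives the main result.

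\begin{theorem} \label{th:main}
  Assume \eqref{eq:data}, and let $b \ge X^2 m^4$ and $\tau \le (mX)^{-3 C_0 b}$. Run the method of Section \ref{sec:algorithm} with parameters \eqref{eq:parameters} from any network with $M \le B$. Then, with probability at least $1-\tau$,
  \begin{equation*}
    L(f^N) \le \inf_{|h|_{\mathcal B} \le B} L(h) + \frac{500 B^2}{m}.
  \end{equation*}
  For $X = 1$ one can take $N = \exp(O(m^4 \log m))$, independently of the dimension and of the distribution.
\end{theorem}

For the square loss, $|x| \le 1$ and $y = h(x)$ with $|h|_{\mathcal B} \le B$, the conclusion reads $\norm{f^N - h}^2 \le 1000 B^2/m$. This is \eqref{eq:barron} for the trained network, up to the constant.

\subsection{Samples and Running Time}

The proofs for this section are in Appendix \ref{sec:proof:corollaries}. Since empirical distributions are admissible, the number of distinct samples can be much smaller than the number of steps.

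\begin{corollary} \label{cor:samples}
  Assume \eqref{eq:data} with $X = 1$. Train as in Theorem \ref{th:main}, drawing the minibatches with replacement from $S$ independent samples. With probability at least $1 - \tau - \delta$ and an absolute constant $C$, the population risk satisfies
  \begin{equation*}
    L(f^N) \le L^* + C B^2 \left( \frac1m + \sqrt{\frac{\log(2/\delta)}{S}} \right).
  \end{equation*}
\end{corollary}

If single samples already point in all directions, the running time is polynomial in the width.

\begin{corollary} \label{cor:fixed-d}
  Assume \eqref{eq:data} and $|x| = 1$. Suppose that for some $0 < c \le 1$,
  \begin{equation*}
    \prob(|x - u| \le a) \ge c \, a^{d-1},
    \qquad
    \prob\big( s \, \ell'(t,y) \ge cB \,\big|\, x \big) \ge c,
  \end{equation*}
  for all unit vectors $u$, $0 < a \le 1$, $s = \pm 1$ and $|t| \le 4B$. Then Theorem \ref{th:training} applies with $b = 1$ and $q = c^2 m^{1-d}$, so that $(m^d X/c)^{O(1)}$ steps suffice.
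\end{corollary}

In general, no method achieves \eqref{eq:main} in polynomial time. We record a quantitative form of the known connection with zonotopes and maximum cuts \cite{Bach,WangPilanci}.

\begin{lemma} \label{lemma:hardness}
  Suppose that a randomized algorithm, given $m$ and a finite data set with $X = B = 1$ and the square loss, returns a network with $J \le L^* + 500/m$ with probability at least $2/3$. If its running time is $\exp(o(m^{1/6}))$ times a polynomial in the input size, then the size of a maximum cut in a graph with $n$ vertices can be computed in randomized time $2^{o(n)}$.
\end{lemma}

The conclusion contradicts the randomized exponential time hypothesis \cite{IPZ}.

\section{Conclusion}

With a norm budget and a concave penalty of order $1/m$, stochastic gradient descent attains Barron's rate with the number of neurons prescribed by approximation theory. The penalty frees neurons that contribute little, and the minibatches supply the search that greedy algorithms leave to an oracle. It remains open whether a comparable result holds with weight decay alone, and whether this method can be adapted to reach the rate $m^{-1-3/d}$ of the squared error in fixed dimension.

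\appendix

\section{Auxiliary Results}

\subsection{Normalization and Bounds}

Replacing $w_i$ by $w_i/B$ and $\ell(t,y)$ by $B^{-2}\ell(Bt,y)$ preserves the assumptions and the algorithm. We therefore take $B = 1$, so that $\lambda = 16/m \le 1/16$.

Let $G_i = s_i \E[r \one\{w_i \cdot x \ge 0\} x]$ be the mean of $g_i$ over the minibatch. Then $u_i \cdot G_i = R_i$. A non-negative function with $1$-Lipschitz derivative satisfies $|\ell'|^2 \le 2\ell$. Hence, as long as $M \le 4$ has held throughout,
\begin{equation} \label{eq:bounds}
  \norm{r} \le 5, \quad |r| \le 5X, \quad |G_i| \le 5, \quad 0 \le D_i \le 4, \quad |g_i|, |p_i| \le 5X^2,
\end{equation}
and $\Phi_s$ is $5$-Lipschitz.

\subsection{Optimality Gap}

\begin{lemma} \label{lemma:gap}
  If $M \le 4$, then
  \begin{equation*}
    J - L^* \le (H - \nu) + \sum_{i \colon \mu_i > 0} \mu_i (D_i - R_i) + 16 \lambda.
  \end{equation*}
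\end{lemma}

\begin{proof}
  For $|h|_{\mathcal B} \le 1$, convexity gives $L(f) - L(h) \le \E[r(h-f)] \le H - \sum_i \mu_i R_i$. Furthermore, $\sum_i \mu_i D_i \ge M \nu = \nu + \nu^2$ and $\sum_i P(\mu_i) \le 4 \lambda M \le 16\lambda$. Inserting these bounds into \eqref{eq:objective} proves the lemma.
\end{proof}

\section{Proof of Main Results: Landscape and Minibatches}

\subsection{Proof of Lemma \ref{lemma:landscape}: Local Minimizers}
\label{sec:proof:landscape}

By \eqref{eq:radial}, every non-zero neuron has $R_i = D_i$. Thus
\begin{equation*}
  M \nu \le \sum_i \mu_i R_i = \E[rf] \le L(0) - L(f) \le \tfrac12,
\end{equation*}
and $M < 2$. As functions of one mass, $L$ and $\nu^2/2$ have second derivatives at most $1$, whereas $P'' = -4$ on $(0,\lambda)$. So $J$ is strictly concave on this interval, and no mass lies in it. The non-zero neurons therefore have $D_i = \nu$, and there are at most $2/\lambda = m/8$ of them.

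Growing a zero neuron with sign $s$ in direction $u$ changes $J$ at the rate $\nu + 4\lambda - \Phi_s(u)$. This rate is non-negative, so that $H \le \nu + 4\lambda$. Lemma \ref{lemma:gap} yields $J \le L^* + 20\lambda$.

\subsection{Proof of Lemma \ref{lemma:discovery}: Discovery of Neurons}
\label{sec:proof:discovery}

Let $u$ be a unit vector with $\Phi_s(u) = H_s \ge 9\lambda$. We first find a weight function $0 \le \theta(x,y) \le 1$ with
\begin{equation} \label{eq:zonoid}
  H_s u = s \, \E[\theta r x].
\end{equation}
The possible right hand sides form a compact convex set with support function $v \mapsto \E (s r \, v \cdot x)_+$. The difference quotients of $\sigma$ lie in $[0,1]$, so that for all $v$ and $t > 0$,
\begin{equation*}
  t \, \E (s r \, v \cdot x)_+
  \ge \Phi_s(u) - \Phi_s(u - tv)
  \ge H_s (1 - |u - tv|).
\end{equation*}
Dividing by $t$ and letting $t \to 0$ shows that the support function dominates $H_s u \cdot v$. This proves \eqref{eq:zonoid}.

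Set $\bar\theta = \E \theta$. By \eqref{eq:bounds} and \eqref{eq:zonoid}, we have $\bar\theta \ge H_s/(5X^2) \ge \lambda/X^2$. Let $Q$ have density $\theta/\bar\theta$ with respect to the data distribution. For a batch drawn from $Q$, the gradient $g$ has mean $\bar g = H_s u/\bar\theta$ and variance $\E_Q |g - \bar g|^2 \le 25 X^2/(\bar\theta b)$. With $Q^{\otimes b}$-probability at least $1/2$, Markov's inequality gives
\begin{equation*}
  \frac{|g - \bar g|}{|\bar g|}
  \le \frac{\sqrt{50} \, X}{H_s \sqrt b}
  \le \frac{1}{\lambda m^2}
  \le \frac{\lambda}{10}.
\end{equation*}
On this event, $|g| \ge H_s/2 \ge q$ and $|g/|g| - u| \le \lambda/5$, whence $\Phi_s(g/|g|) \ge H_s - \lambda$. The true distribution of the batch dominates $\bar\theta^b Q^{\otimes b}$. The event therefore has probability at least $\frac12 (16/(mX^2))^b \ge q$.

\section{Proof of Main Results: Training}

\subsection{Conventions}

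The symbol $\CC$ denotes quantities of the form $(mX/q)^c$, with an absolute exponent $c$ that may change from line to line. For $C_0$ large, each of its finitely many occurrences satisfies $\CC \le \tau^{-1/100}$. An event is \emph{overwhelmingly likely} if it fails with probability at most $\exp(-\tau^{-c})$ for an absolute $c > 0$. Intersections of $\tau^{-O(1)}$ such events are again overwhelmingly likely.

A superscript $k$ refers to the start of iteration $k$. A superscript $+$ refers to the intermediate state, after the gradient step and before the shrinkage. Let $n_*$ be the minimum of $2N$ and the first $k$ with $J^k > 4$. Since $J \le 4$ implies $M \le 3.83$, the bounds \eqref{eq:bounds} hold up to time $n_*$. Note that $\eta n_* \le 3\tau^{-2}$.

The \emph{movement} of the network is the length of its path in the norm $\sum_i |w_i|$. A gradient step contributes at most $\CC\eta$ and a shrinkage at most $4\tau$. Signs change only at zero, so the movement bounds the total variation of $M$, $\nu$, $H$, and of $r$ in $L^2$. On $\{M \le 4\}$, the functions $J$ and $D_i$ are $\CC$-Lipschitz. Where $\mu_i \ge a$, with $a \le 1$, the functions $u_i$ and $R_i$ are $\CC/a$-Lipschitz.

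We measure progress by the \emph{dissipation}
\begin{equation*}
  \diss^k = \sum_{i \colon \mu_i \ge 2\sqrt\tau} (D_i - R_i)^2,
\end{equation*}
evaluated at the intermediate state of iteration $k$.

\subsection{Momentum and Kinks}

In this subsection we fix one neuron and omit its index. We write $\Phi$ for $\Phi_{s_i}$, formed with the residual at the start of the iteration. Define the remainder and the angular gain of a gradient step by
\begin{equation*}
  \kappa = \Phi(w^+) - \Phi(w) - \eta \, G \cdot p^+,
  \qquad
  \gamma = \Phi(u^+) - \Phi(u).
\end{equation*}
As $\Phi$ need not be differentiable, a single $\kappa$ can be of order $\eta$. Momentum makes it much smaller on average.

\begin{lemma} \label{lemma:kinks}
  Let $I$ be an interval of iterations on which \eqref{eq:bounds} holds and the neuron is not reset between gradient steps. Then
  \begin{equation*}
    \sum_{k \in I} |\kappa^k| \le \CC \eta (1 + \beta |I|).
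  \end{equation*}
\end{lemma}

\begin{proof}
  Fix $x$ and let $\delta_k = \eta \, p^+ \cdot x$ be the change of $w \cdot x$ in gradient step $k$. Then $|\delta_k| \le \CC\eta$ and $|\delta_{k+1} - \delta_k| \le \CC\eta\beta$. Call $k$ a crossing if this step changes $\one\{w \cdot x \ge 0\}$. The remainder
  \begin{equation*}
    e_k(x) = \sigma(w^+ \cdot x) - \sigma(w \cdot x) - \one\{w \cdot x \ge 0\} \delta_k
  \end{equation*}
  is bounded by $|\delta_k|$ at crossings and vanishes otherwise.

  Shrinkage without a reset does not change the indicator. Hence consecutive crossings $k < l$ go in opposite directions, and
  \begin{equation*}
    |\delta_k| \le |\delta_k - \delta_l| \le \CC \eta \beta (l-k).
  \end{equation*}
  Summing, and bounding the last crossing separately, gives $\sum_{k \in I} |e_k(x)| \le \CC\eta(1 + \beta|I|)$ for every $x$. The lemma follows from $|\kappa^k| \le 5X \, \E |e_k(x)|$.
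\end{proof}

Let $p^\perp$ be the component of $p$ orthogonal to $w$, and define
\begin{equation*}
  T(w,p) = \frac{\beta |p^\perp|^2}{2|w|} = \frac{\beta |w \wedge p|^2}{2|w|^3}.
\end{equation*}

\begin{lemma} \label{lemma:one-step}
  Suppose that \eqref{eq:bounds} holds, the buffer is not empty and $\mu \ge 10 X^2 \eta$. Then
  \begin{multline*}
    \gamma \ge T(w^+,p^+) - T(w,p) + \frac{\eta}{\mu} \, p^\perp \cdot (G - g) - \frac{2|\kappa|}{\mu}
    \\
    - \CC \left( \frac{\eta^2}{\mu^2} + \frac{\eta\beta}{\mu} + \frac{\eta\beta}{\mu^2} \one\{\mu^+ < \mu\} \right).
  \end{multline*}
\end{lemma}

\begin{proof}
  We have $\mu^+ \ge \mu/2$ and $\mu^+ - \mu = \eta \, u \cdot p^+ + O(\CC\eta^2/\mu)$. Homogeneity, $R = u \cdot G$ and $|p^+ - p| \le \CC\beta$ yield
  \begin{equation*}
    \gamma
    = \frac{\eta \, G \cdot p^+ - R(\mu^+ - \mu) + \kappa}{\mu^+}
    \ge \frac{\eta}{\mu} \, p^\perp \cdot G - \frac{2|\kappa|}{\mu} - \CC \left( \frac{\eta^2}{\mu^2} + \frac{\eta\beta}{\mu} \right).
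  \end{equation*}
  From $p^+ = p + \beta(g-p)$, $\beta^2 = \eta$ and $p^\perp \cdot p \ge 0$, we obtain
  \begin{equation*}
    T(w,p^+) - T(w,p) \le \frac{\eta}{\mu} \, p^\perp \cdot g + \CC \frac{\eta\beta}{\mu}.
  \end{equation*}
  Finally, $w^+ \wedge p^+ = w \wedge p^+$, so that
  \begin{equation*}
    T(w^+,p^+) - T(w,p^+)
    = T(w,p^+) \big( (\mu/\mu^+)^3 - 1 \big)
    \le \CC \frac{\eta\beta}{\mu^2} \one\{\mu^+ < \mu\}.
  \end{equation*}
  The three estimates together prove the lemma.
\end{proof}

Away from the origin, and up to negligible errors, gradient steps therefore improve the direction of a neuron and change its mass at the rate $R$.

\begin{lemma} \label{lemma:polar}
  The following event is overwhelmingly likely. For every neuron and every interval $I \subset [0,n_*)$ with $\mu^k \ge \tau^2$ on $I$ and no shrinkage between its gradient steps,
  \begin{equation*}
    \sum_{k \in I} \gamma^k \ge -\tau^9,
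    \qquad
    \Big| \sum_{k \in I} (\mu^+ - \mu - \eta R)^k \Big| \le \tau^9.
  \end{equation*}
\end{lemma}

\begin{proof}
  Iteration $0$ contributes at most $\CC\eta\tau^{-2}$ to either sum. We discard it, so that the buffer is not empty on $I$. The terms $\eta \mu^{-1} p^\perp \cdot (G-g)$ and $\eta \, u \cdot (G - g)$, set to zero unless $\mu^k \ge \tau^2$ and $1 \le k < n_*$, are martingale differences bounded by $\CC\eta\tau^{-2}$. Since $\eta \tau^{-2} \sqrt{2N} \le 2\tau^{13}$, Azuma's inequality makes it overwhelmingly likely that all their interval sums are bounded by $\tau^{12}$.

  Now sum Lemma \ref{lemma:one-step} over $I$. The terms with $T$ telescope, and $0 \le T \le \CC\beta\tau^{-2}$. By Lemma \ref{lemma:kinks} and $\eta|I| \le 3\tau^{-2}$, the remaining errors add up to at most $\CC\beta\tau^{-6} = \CC\tau^{10}$. This gives the first claim.

  For the second, the momentum update implies
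  \begin{equation*}
    \mu^+ - \mu - \eta R
    = \eta \, u \cdot (g - G) - \beta(1-\beta) \, u \cdot (p^+ - p) + O(\CC\eta^2\tau^{-2}).
  \end{equation*}
  The total variation of $u$ on $I$ is at most $\CC\tau^{-4}$. Summation by parts thus bounds the sum of the middle terms by $\CC\beta\tau^{-4}$, which completes the proof.
\end{proof}

\subsection{Descent}

We call a neuron \emph{tiny} if $\mu_i \le \tau(D_i + \lambda)$ at the start of an iteration. The next lemma shows that $J$ never increases appreciably in a short time. It also shows that $J$ decreases strictly in the absence of tiny neurons, even near saddle points.

\begin{lemma} \label{lemma:descent}
  It is overwhelmingly likely that the following hold for all $a \le n \le n_*$.
  \begin{enumerate}
    \item If $\eta(n-a) \le 1$, then $J^n \le J^a - \eta \sum_{k=a}^{n-1} \diss^k + \tau^{1/3}$.
    \item If no neuron is tiny in $[a,n)$, then $J^n \le J^a - \lambda\tau\eta(n-a) + \tau^{1/3}$.
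  \end{enumerate}
\end{lemma}

\begin{proof}
  For the first claim, we remove the smallest neurons. Let $\zeta$ be a fixed smooth non-decreasing function that vanishes on $[0,1]$ and equals one on $[2,\infty)$. Set $\chi(\mu) = \mu \, \zeta(\mu/\sqrt\tau)$ and $\epsilon = \sqrt\tau$. For the second claim, set $\chi(\mu) = \mu$ and $\epsilon = 0$. In both cases,
  \begin{equation*}
    0 \le \chi' \le \CC, \qquad |\chi''| \le \CC/\sqrt\tau, \qquad |\chi(\mu) - \mu| \le 2\epsilon.
  \end{equation*}
  Let $J_\chi$ be the objective of the network with weights $\chi(\mu_i) u_i$. The objective, the residual and the $D_i$ of this network differ from the original ones by at most $\CC\epsilon$. We abbreviate $c_i = \chi'(\mu_i)(D_i - R_i)$. Only neurons with $\mu_i \ge \tau^2$ contribute below: the others are cut off in the first case and do not occur in the second.

  \emph{Step 1: Gradient steps.} The risk is smooth as a function of $f$, and the penalty is smooth as a function of the masses. Expanding both to first order, and using homogeneity, gives
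  \begin{equation} \label{eq:gradient-step}
    J_\chi^+ - J_\chi
    \le \sum_i \big[ -\chi(\mu_i) \gamma_i + c_i (\mu_i^+ - \mu_i) \big] + \CC\eta\epsilon + \CC\eta^2\tau^{-2}.
  \end{equation}
  The weights $\chi(\mu_i)$ and $c_i$ are bounded by $\CC$. They change by at most $\CC\eta\tau^{-2}$ in an iteration without shrinkage. It is overwhelmingly likely that there are at most $\CC\tau^{-3}$ shrinkages in total.

  To apply Lemma \ref{lemma:polar}, split each weight into its positive and negative parts, and write each part $z^k$ as $\int_0^\infty \one\{z^k > t\} \, dt$. Divide the level set $\{k \in [a,n) : z^k > t\}$ into maximal intervals with no shrinkage between their gradient steps. By the preceding bounds, the number of these intervals, integrated over $t$, is at most $\CC\tau^{-4}$. Each interval causes an error of at most $\tau^9$. Summing \eqref{eq:gradient-step} and adding the shrinkages, we obtain
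  \begin{equation} \label{eq:sum-Y}
    J_\chi^n - J_\chi^a \le \sum_{k=a}^{n-1} Y_k + \tau + \CC\epsilon\eta(n-a),
    \qquad
    Y_k := \eta \sum_i c_i R_i + J_\chi^{k+1} - J_\chi^+.
  \end{equation}
  From here on, we evaluate $c_i$, $R_i$, $D_i$ and $\mu_i$ at the intermediate state. This changes the sum by at most $\CC\eta\tau^{-4}$, which is included in the term $\tau$.

  \emph{Step 2: Concentration.} Let $\E_k$ be the conditional expectation given the history up to the intermediate state of iteration $k$. Set $Y_k = 0$ for $k \ge n_*$ and, in the second case, also when a neuron is tiny. Then $|Y_k| \le \CC\tau \le \sqrt\tau$. Since $e^z \le 1 + z + z^2$ for $|z| \le 1$, the process
  \begin{equation*}
    n \mapsto \exp \sum_{k=a}^{n-1} \big( \tau^{-1/2} (Y_k - \E_k Y_k) - \tau^{-1} \E_k Y_k^2 \big)
  \end{equation*}
  is a supermartingale. By Markov's inequality, it is overwhelmingly likely that for all $a \le n \le 2N$,
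  \begin{equation} \label{eq:concentration}
    \sum_{k=a}^{n-1} Y_k \le \sum_{k=a}^{n-1} \big( \E_k Y_k + \tau^{-1/2} \E_k Y_k^2 \big) + \tau^{2/5}.
  \end{equation}

  \emph{Step 3: The first claim.} Neuron $i$ is shrunk with probability $\eta/\tau$. This changes $J_\chi$ by at most $-\tau D_i c_i + \CC\tau^{3/2}$. The estimate includes resets, because these occur only where $\chi$ vanishes. Hence
  \begin{equation*}
    \E_k Y_k
    \le -\eta \sum_i \chi'(\mu_i)(D_i - R_i)^2 + \CC\eta\sqrt\tau
    \le -\eta \diss^k + \CC\eta\sqrt\tau.
  \end{equation*}
  As $\E_k Y_k^2 \le \CC\eta\tau$ and $|J - J_\chi| \le \CC\sqrt\tau$, the claim follows from \eqref{eq:sum-Y} and \eqref{eq:concentration}.

  \emph{Step 4: The second claim.} Without tiny neurons, no shrinkage is truncated. The second derivative of $J$ in one mass is at most $2$, and at most $-2$ on $(0,\lambda)$. So shrinking neuron $i$ changes $J$ by at most
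  \begin{equation*}
    -\tau D_i (D_i - R_i) + \omega_i \tau^2 D_i^2,
  \end{equation*}
  where $\omega_i = -1$ if $\mu_i \le \lambda$ and $\omega_i = 1$ otherwise. Since $M \le 4$, at least $m/2$ neurons have $\mu_i \le \lambda/2$, and thus $D_i \ge \nu + 2\lambda$. The at most $m/2$ neurons with $\mu_i > \lambda$ have $D_i = \nu$. Therefore $\sum_i \omega_i D_i^2 \le -2m\lambda^2 = -32\lambda$. With $A = \sum_i (D_i - R_i)^2$, we conclude that
  \begin{equation*}
    \E_k Y_k \le -\eta A - 32\lambda\tau\eta,
    \qquad
    \E_k Y_k^2 \le \CC\eta(\tau A + \tau^3).
  \end{equation*}
  The second bound uses that the change of $J$ is $-\tau D_i(D_i - R_i) + O(\tau^2)$. Each summand on the right of \eqref{eq:concentration} is thus at most $-\lambda\tau\eta$, and \eqref{eq:sum-Y} completes the proof.
\end{proof}

\subsection{Growth of New Neurons}

We now show that a single favorable minibatch can produce a neuron whose mass is independent of the step sizes.

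\begin{lemma} \label{lemma:growth}
  Consider an iteration, counted as $0$, at whose start $M \le 3.9$, the bounds \eqref{eq:bounds} hold, and some neuron has just been reset. Condition on a minibatch for which the gradient $g^0$ of this neuron satisfies
  \begin{equation*}
    |g^0| \ge q, \qquad \Phi(g^0/|g^0|) \ge \nu^0 + 8\lambda.
  \end{equation*}
  Then $\eta \sum_{0 \le k < 1/(2\eta)} \diss^k \ge 1/\CC$ with probability at least $\lambda/20$.
\end{lemma}

\begin{proof}
  We omit the index of the neuron. Let $t_0 = \lambda/(200 m X^2)$ and $k_1 = \lfloor t_0/\eta \rfloor$.

  \emph{Step 1: The shrinkages.} Let $Z_k$ count the iterations in $[0,k)$ in which the neuron is chosen for shrinkage. The maximal inequality for the reverse martingale $Z_k/k$ shows that
  \begin{equation} \label{eq:ballot}
    Z_k \le (1 + \lambda/10) \, k\eta/\tau \qquad \text{for all } k \ge 1
  \end{equation}
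  with probability at least $1 - (1+\lambda/10)^{-1} \ge \lambda/11$. It is overwhelmingly likely that $[0,k_1)$ contains at most $2mt_0/\tau$ shrinkages in total. We condition on a sequence of shrinkage choices with both properties, which does not affect the distribution of the minibatches. The movement until $k_1$ is then at most $5mX^2t_0 + 8mt_0 \le \lambda/10$. In particular, $M \le 4$ and $D \le \nu^0 + 4.1\lambda$ throughout.

  We show by induction that, outside an event of probability $\exp(-\tau^{-c})$,
  \begin{equation} \label{eq:induction}
    \mu^k \ge c_* \eta k, \qquad R^k \ge \nu^0 + 7\lambda, \qquad 1 \le k \le k_1,
  \end{equation}
  where $c_* = \min\{q,\lambda\}/2$. All martingale differences below are set to zero from the first failure of \eqref{eq:induction} on.

  \emph{Step 2: The first iterations.} Let $k_0 = \lceil \beta^{-1/2} \rceil$. By \eqref{eq:ballot}, the neuron is not shrunk before $k_0$. For $1 \le k \le k_0$, we have $|p^k - g^0| \le \CC\sqrt\beta$ and thus $|w^k/(\eta k) - g^0| \le \CC\sqrt\beta$. This proves \eqref{eq:induction} for $k \le k_0$, and also
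  \begin{equation*}
    R^{k_0} \ge \nu^0 + 7.8\lambda,
    \qquad
    T(w^{k_0}, p^{k_0}) \le \CC\beta^2/(\eta k_0) \le \CC\sqrt\beta.
  \end{equation*}
  Now suppose that \eqref{eq:induction} holds up to some $k$ with $k_0 \le k < k_1$.

  \emph{Step 3: The mass.} Let $\rho^j = u \cdot p^+$ be the radial velocity in iteration $j$, for $1 \le j \le k$, and let $\rho^0 = |g^0|$. Convexity of the norm gives $\mu^+ - \mu \ge \eta \, u \cdot p^+$ and $u^+ \cdot p^+ \ge u \cdot p^+$. Hence
  \begin{equation*}
    \rho^j \ge (1-\beta)\rho^{j-1} + \beta R^j + \beta \, u^j \cdot (g^j - G^j).
  \end{equation*}
  When this recursion is unrolled, the coefficients of the noise terms have squared sum at most $\beta$. By Azuma's inequality, it is overwhelmingly likely that for all $j \le k$,
  \begin{equation*}
    \rho^j \ge (1-\beta)^j q + \big(1 - (1-\beta)^j\big)(\nu^0 + 7\lambda) - \beta^{1/3} \ge c_*.
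  \end{equation*}
  In particular, every gradient step increases the mass. If $\eta(k+1) \le \tau/2$, then $Z_{k+1} = 0$ and $\mu^{k+1} \ge c_*\eta(k+1)$. Otherwise, \eqref{eq:ballot} shows that the shrinkages remove at most $\eta(k+1)(\nu^0 + 5\lambda)$, so that
  \begin{equation*}
    \mu^{k+1} \ge \eta(k+1)(2\lambda - \beta^{1/3}) - 4\eta/\beta \ge \lambda\eta(k+1).
  \end{equation*}
  In both cases, the neuron is not reset.

  \emph{Step 4: The direction.} The total variation of the residual is at most $\lambda/10$, and shrinkage preserves the direction. Thus
  \begin{equation*}
    R^{k+1} \ge R^{k_0} - \lambda/10 + \sum_{j=k_0}^k \gamma^j.
  \end{equation*}
  We estimate the sum by Lemma \ref{lemma:one-step}, using $\mu^j \ge c_*\eta j$ and $\mu^+ \ge \mu$.
  \begin{itemize}
    \item The terms with $T$ telescope between shrinkages of the neuron. There are at most $1/\tau$ of these, and each leaves a mass of at least $\tau/\CC$. The total is therefore at least $-\CC\sqrt\beta - \CC\beta\tau^{-2}$.
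    \item The martingale differences are bounded by $\CC/j$. Since $\sum_{j \ge k_0} j^{-2} \le 2\sqrt\beta$, it is overwhelmingly likely that all their partial sums are bounded by $\beta^{1/8}$.
    \item By Lemma \ref{lemma:kinks}, the terms $|\kappa|/\mu$ contribute at most $\CC(1/j + \beta)$ on a block $[j,2j)$. The same holds for the other error terms. Over all dyadic blocks, they add up to at most $\CC(\sqrt\beta + \beta\log(1/\eta))$.
  \end{itemize}
  Hence $\sum_j \gamma^j \ge -\tau$ and $R^{k+1} \ge \nu^0 + 7\lambda$, which completes the induction.

  For $k_1/2 \le k < k_1$, the intermediate state now has $\mu \ge 1/\CC \ge 2\sqrt\tau$ and $R - D \ge 2\lambda$. It follows that $\eta \sum_{k < k_1} \diss^k \ge t_0\lambda^2$.
\end{proof}

We set $\bar J = L^* + 28\lambda$ and $U = \lfloor 1/\eta \rfloor$.

\begin{lemma} \label{lemma:progress}
  There is a number $\Delta \ge 1/\CC$ with the following property. If $n < n_*$, $J^n \ge \bar J$ and some neuron is tiny at time $n$, then, conditionally on the past,
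  \begin{equation} \label{eq:success}
    \eta \sum_{k=n}^{n+U-1} \diss^k \ge \Delta
  \end{equation}
  holds with probability at least $1/\CC$.
\end{lemma}

\begin{proof}
  By Lemma \ref{lemma:gap}, one of the following two cases occurs at time $n$.

  \emph{Case 1: $\sum_i \mu_i(D_i - R_i) \ge 2\lambda$.} Some neuron has $\mu_i(D_i - R_i) \ge 2\lambda/m$. By \eqref{eq:bounds}, both factors are at least $1/\CC$. They retain half their size as long as the movement stays below a threshold of size $1/\CC$. For $1/\CC \le t \le 1$, it is overwhelmingly likely that the movement in $t/\eta$ iterations is at most $13 m X^2 t$. A suitable choice of $t$ gives \eqref{eq:success}.

  \emph{Case 2: $H \ge \nu + 10\lambda$.} Let $i$ be tiny, and consider the next $\lfloor \lambda\tau/(5X^2\eta) \rfloor$ iterations. The expected number of shrinkages in them lies between $X^{-2}$ and $4$. With probability at least $1/\CC$, there are at least two, and the first two both choose $i$.

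  Until the second of these, the movement is at most $\CC\tau$, we have $D_i \ge 3\lambda$, and the gradient steps add at most $\lambda\tau$ to $\mu_i$. The first shrinkage removes $\tau D_i$ or resets the neuron. Just before the second, we thus have $\mu_i \le 2\lambda\tau + \CC\tau^2 \le \tau D_i$, so that the neuron is reset.

  At this point, $M \le 3.9$ and $H \ge \nu + 9\lambda$. With probability at least $1/2$, the new sign satisfies $H_{s_i} = H$. By \eqref{eq:discovery}, the next minibatch then meets the conditions of Lemma \ref{lemma:growth} with probability at least $q$. That lemma yields \eqref{eq:success}.
\end{proof}

\subsection{Proof of Theorem \ref{th:training}: Convergence}
\label{sec:proof:training}

Let $n_1$ be the first time at which a neuron is tiny, and let $n_{j+1}$ be the first such time with $n_{j+1} \ge n_j + U$. We call the intervals $[n_j, n_j + U)$ \emph{trials}. Outside of trials, no neuron is tiny. A trial is \emph{eligible} if $n_j < n_*$ and $J^{n_j} \ge \bar J$, and \emph{successful} if \eqref{eq:success} holds for $n = n_j$.

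Let $K = \lceil \tau^{-1/4} \rceil$. The $n_j$ are stopping times, so by Lemma \ref{lemma:progress}, any given $K$ consecutive trials are all eligible and unsuccessful with probability at most $(1 - 1/\CC)^K \le \exp(-\tau^{-1/5})$. With probability at least $1-\tau$, this never happens and the conclusions of Lemma \ref{lemma:descent} hold. We work on this event.

Consider $a \le n \le n_*$ such that $J^k \ge \bar J$ for all $k \in [a,n)$. Suppose that this interval contains $l$ complete trials. At least $\lfloor l/K \rfloor$ of them are successful. We apply the first part of Lemma \ref{lemma:descent} to the complete and partial trials in the interval, and the second part to the gaps between them. Since $\lambda\tau\eta U \le \tau^{1/3}$ and $3K\tau^{1/3} \le \Delta$, we obtain
\begin{equation} \label{eq:decrease}
  \begin{aligned}
    J^n - J^a + \lambda\tau\eta(n-a)
    & \le 3(l+3)\tau^{1/3} - \lfloor l/K \rfloor \Delta
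    \\
    & \le 3(K+3)\tau^{1/3}
    \le \tau^{1/20}.
  \end{aligned}
\end{equation}

Now let $n \le n_*$ be arbitrary. If $J^k \ge \bar J$ for all $k < n$, we use \eqref{eq:decrease} with $a = 0$. Otherwise, we let $a-1$ be the last time before $n$ with $J < \bar J$, so that $J^a \le \bar J + \CC\tau$. In both cases,
\begin{equation} \label{eq:final}
  J^n \le \max \{ J^0 - \lambda\tau\eta n, \, \bar J \} + 2\tau^{1/20}.
\end{equation}
The initial network has $L \le 2$, whence $J^0 \le 2 + 4\lambda \le 9/4$. Also $\bar J \le 1/2 + 28\lambda \le 9/4$. So \eqref{eq:final} gives $J^{n_*} < 4$, which means that $n_* = 2N$ and $M \le 4$ throughout.

For $n \ge N$, we have $\lambda\tau\eta n \ge \lambda/\tau > J^0$, and \eqref{eq:final} becomes
\begin{equation*}
  J^n \le \bar J + 2\tau^{1/20} \le L^* + 29\lambda \le L^* + 500/m.
\end{equation*}

\section{Proofs: Samples and Running Time}
\label{sec:proof:corollaries}

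\subsection{Proof of Corollary \ref{cor:samples}}

For $X = 1$, the empirical distribution satisfies \eqref{eq:data} almost surely. By Theorem \ref{th:training} and Lemma \ref{lemma:discovery}, with probability at least $1-\tau$, the trained network has $|f^N|_{\mathcal B} \le 4$ and its empirical risk is at most $500/m$ above that of any $h$ with $|h|_{\mathcal B} \le 1$.

By the contraction principle, the class $\{|h|_{\mathcal B} \le 4\}$ has Rademacher complexity $O(S^{-1/2})$ with an absolute constant \cite{Bach}. Its members take values in $[-4,4]$, where the loss is $5$-Lipschitz and bounded by $25/2$. Symmetrization, contraction and McDiarmid's inequality show that, with probability at least $1-\delta$, the empirical and population risks differ by $O(\sqrt{\log(2/\delta)/S})$ uniformly on this class. This proves the corollary.

\subsection{Proof of Corollary \ref{cor:fixed-d}}

Let $u$ be a unit vector with $\Phi_s(u) = H_s$. Since $|f| \le 4$, a single sample satisfies $|x - u| \le \lambda/5$ and $sr \ge c$ with probability at least $c^2(\lambda/5)^{d-1} \ge q$. In this case, $g = srx$ has $|g| \ge c \ge q$ and $\Phi_s(g/|g|) = \Phi_s(x) \ge H_s - \lambda$. This is \eqref{eq:discovery}.

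\subsection{Proof of Lemma \ref{lemma:hardness}}

Orient the edges of a simple graph with $n$ vertices, and let $a_1, \dots, a_n$ be the rows of its signed incidence matrix. For a vertex set $V$, the number $|\sum_{j \in V} a_j|^2$ is the size of the corresponding cut. If $c$ is the size of a maximum cut, then
\begin{equation*}
  A := \max_{|u|=1} \frac1n \sum_{j=1}^n \sigma(u \cdot a_j/n)
  = \frac{1}{n^2} \max_V \Big| \sum_{j \in V} a_j \Big|
  = \frac{\sqrt c}{n^2} \le 1.
\end{equation*}
Different values of $c$ give values of $A$ that are at least $1/(2n^3)$ apart.

Set $\delta = 1/(2100 n^3)$ and $m = \delta^{-2}$, and take the data $x_j = \delta a_j/n$, $y_j = 1$. Then $L(f) = \frac12 - \E f + \frac12 \norm{f}^2$. The best single neuron shows that $L^* \le \frac12 - \delta A + \frac12 \delta^2$. On the other hand, every network has
\begin{equation*}
  J \ge \tfrac12 - \delta A M + \tfrac12 (M-1)_+^2 \ge \tfrac12 - \delta A - \tfrac12 \delta^2.
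\end{equation*}
If $J \le L^* + 500/m$, then $(\frac12 - J)/\delta$ differs from $A$ by at most $501\delta < 1/(4n^3)$. This determines $c$. Since $m = O(n^6)$, the running time is $2^{o(n)}$.

\end{document}
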